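# The Range of Nonsmooth Second-Order Averaging and the Number of Lie Brackets Needed to Reach It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order averaging of a Lipschitz periodic system produces a bounded, possibly discontinuous, vector field. We determine which fields arise in this way and how many inputs they require. On a bounded open subset of $\mathbb R^n$, $n\ge2$, the second-order averages are exactly the divergences of Lipschitz matrix fields, and each is a sum of $\lceil n/2\rceil$ Lie brackets. The same holds within the lexicographically smooth and $C^1$ classes. The number of brackets has a sharp threshold at the Hölder exponent $1/2$. Every $C^\alpha$ field with $\alpha>1/2$ is a single bracket of two $C^1$ fields, whereas an explicit $C^{1/2}$ field needs $\lceil n/2\rceil$ brackets of Lipschitz fields. A relay field with a quartic switching function also needs $\lceil n/2\rceil$ brackets.

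## 1 Introduction

### 1.1 Second-order averaging of smooth and nonsmooth systems

Consider a $T$-periodic system
$$\dot x=\epsilon f_1(x,t)+\tfrac{\epsilon^2}{2}f_2(x,t)+\mathcal O(\epsilon^3),\qquad x\in\mathbb R^n. \tag{1}$$
Second-order averaging [22] associates with it the system $\dot z=\epsilon g_1(z)+\frac{\epsilon^2}{2}g_2(z)$, where
$$g_1=\frac1T\int_0^Tf_1\,dt,\qquad w=\int_0^t(f_1-g_1)\,ds,\qquad g_2=\frac1T\int_0^T\big(f_2+[w,f_1+g_1]\big)\,dt. \tag{2}$$
Here $[p,q]=Dq\,p-Dp\,q$. For control-affine systems, (2) is the Lie bracket approximation used in extremum seeking [8, 18].

Abdelfattah, Eisa and Stechlinski [1] extended (2) to nonsmooth right-hand sides by introducing a lexicographic Lie bracket. Their $g_2$ can be discontinuous although $f_1$ is Lipschitz, and their examples include generalized gradient flows. Set-valued brackets of Lipschitz fields had been used earlier to study commutators of flows and controllability [9, 21]. These works start from given vector fields. We study the inverse problem, in which $g_2$ is prescribed.

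### 1.2 Representing vector fields by Lie brackets

A Lipschitz field $h$ is a single bracket, since $h=[e_1,\int h\,dx_1]$. In the smooth setting, difficulties therefore come from additional constraints. Examples are communication graphs [15], closed manifolds [24] and affine varieties [2].

For rougher $h$, the primitive need not be Lipschitz. If $h$ is Hölder or Dini continuous, one can solve $h=\sum_j\partial_ja_j$ with $C^1$ fields $a_j$ [3, 11]. This expresses $h$ as the sum of the $n$ brackets $[e_j,a_j]$. For general bounded data the divergence equation has no Lipschitz solution [4, 14, 20]. Takáč [23] proved that even sums of Lipschitz multiples of Jacobians of Lipschitz maps do not exhaust $L^\infty$. His theorem implies that some bounded fields are not sums of brackets of Lipschitz fields. We know of no earlier characterization of these sums, and of no sharp bound on their length.

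### 1.3 Motivation and contributions

**Motivation 1. The range of the averaging formula.** To use (2) for design, one needs to know which dynamics it can produce, in particular which piecewise smooth dynamics.

**Motivation 2. The cost of nonsmoothness.** Each bracket uses two oscillatory inputs. Two inputs suffice for every smooth target in every dimension, and we ask how rough the target can be before more are needed.

**Contributions.** We answer both questions.

- In Section 3, we prove that $h$ is a second-order average if and only if it is the divergence of a Lipschitz matrix field, and that $\lceil n/2\rceil$ brackets then suffice. This covers all piecewise Lipschitz fields with semialgebraic pieces, and it excludes a generic continuous field.
- In Section 4, we prove that every $C^\alpha$ field with $\alpha>1/2$ is one bracket of two $C^1$ fields. One of the two is chosen at random, independently of the target.
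- In Section 5, we prove that $\lceil n/2\rceil$ brackets are necessary for an explicit $C^{1/2}$ field and for an explicit piecewise constant field. This determines the worst-case number of inputs for every Hölder exponent, including the critical one.

## 2 Preliminaries

Throughout, $n\ge2$ and $X\subset\mathbb R^n$ is nonempty, bounded and open. Functions are defined on $\mathbb R^n$, and representations are required to hold almost everywhere (a.e.) in $X$. Fix a ball $B\supset\overline X$ and $\zeta\in C_c^\infty(B)$ with $\zeta=1$ near $\overline X$. After multiplication by $\zeta$, functions may be assumed to vanish outside $B$. We write $\|u\|=\|u\|_\infty+\operatorname{Lip}u$. For a matrix field $A$ with columns $a_1,\dots,a_n$, we put $\operatorname{Div}A=\sum_j\partial_ja_j$.

### 2.1 Lexicographic derivatives and the L-Lie bracket

A locally Lipschitz map $u$ is *L-smooth* [16] if, for every $x$ and every matrix $M=[m_1\ \cdots\ m_k]$, the successive directional derivatives
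$$u^{(0)}=u'(x;\cdot),\qquad u^{(i)}=[u^{(i-1)}]'(m_i;\cdot)\quad(1\le i\le k)$$
exist. If $M$ has full row rank, then $u^{(k)}$ is linear, with matrix $J^{\rm L}u(x;M)$. The L-Lie bracket of [1] is
$$[p,q]_{\rm L}(x;M)=J^{\rm L}q(x;M)\,p(x)-J^{\rm L}p(x;M)\,q(x).$$
It equals $[p,q](x)$ wherever $p$ and $q$ are differentiable, hence a.e.

The letter $\mathcal S$ denotes any one of three classes: locally Lipschitz, L-smooth, or $C^1$. Each is a vector space that contains $C^1$ and is stable under multiplication by smooth functions. Let $\mathcal S_B$ consist of the members that vanish outside $B$.

**Lemma 2.1.** *The space $(\mathcal S_B,\|\cdot\|)$ is complete. If $u(x,t)$ is continuous and $u(\cdot,t)$ is bounded in $\mathcal S_B$, then $\int_0^Tu(\cdot,t)\,dt\in\mathcal S_B$. Lipschitz semialgebraic functions are L-smooth.*

*Proof.* For the Lipschitz and $C^1$ classes, the first two statements are standard. Suppose that the $u_k$ are L-smooth and $\|u_k-u\|\to0$. The difference quotients of $u_k-u$ tend to zero uniformly. Thus $u'(x;\cdot)$ exists and $\operatorname{Lip}(u_k'(x;\cdot)-u'(x;\cdot))\to0$. The argument repeats at each stage of the definition. For integrals, apply dominated convergence at each stage.

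A bounded semialgebraic function of one variable has one-sided limits. Hence a Lipschitz semialgebraic function has directional derivatives, and these are again Lipschitz and semialgebraic. ∎

For L-Lie brackets, an identity that holds a.e. holds at every continuity point of the target.

**Lemma 2.2.** *Let $p_k,q_k$ be finitely many L-smooth fields with $\sum_k[p_k,q_k]=h$ a.e. in $X$. If $h$ is continuous at $x\in X$, then $\sum_k[p_k,q_k]_{\rm L}(x;M)=h(x)$ for every $M$ of full row rank.*

*Proof.* As $r\downarrow0$, the maps $(q_k(x+r\,\cdot)-q_k(x))/r$ converge locally uniformly to $q_k^{(0)}$. Their derivatives therefore converge weak-$*$ on bounded sets. The same holds for $p_k$. Hence
$$\sum_k\big(Dq_k^{(0)}(v)\,p_k(x)-Dp_k^{(0)}(v)\,q_k(x)\big)=h(x)\quad\text{for a.e. }v.$$
This identity has constant coefficients, so it passes in the same way to each subsequent directional derivative. At the last stage the maps are linear. ∎

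### 2.2 Second-order averages and bracket width

System (1) is *of class $\mathcal S$* if the following assumptions hold.

- **(A1)** The maps $f_1,f_2$ are continuous and $T$-periodic in $t$.
- **(A2)** They belong to $\mathcal S$ as functions of $x$, with local Lipschitz constants independent of $t$.

By the theorems of Rademacher and Fubini, (2) then defines $g_2$ a.e. For L-smooth systems, this agrees a.e. with the formula computed with L-Lie brackets.

**Definition 2.3.** The *width* $W(h)$ is the least $\ell$ such that $h=\sum_{k=1}^\ell[p_k,q_k]$ a.e. in $X$ for some Lipschitz fields $p_k,q_k$. If there is no such $\ell$, then $W(h)=\infty$.

We say that (1) has *$m$ inputs* if $f_1=\sum_{i=1}^mb_i(x)u_i(t)$, with locally Lipschitz $b_i$ and continuous $T$-periodic $u_i$ of mean zero.

**Proposition 2.4.** *If (1) has $m$ inputs, then $g_2$ is the sum of $\bar f_2=\frac1T\int_0^Tf_2\,dt$ and at most $\lfloor m/2\rfloor$ brackets. Conversely, the system with $2\ell$ inputs given by*
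$$f_1=\sum_{k=1}^\ell\sqrt k\,\big(p_k(x)\cos kt+q_k(x)\sin kt\big),\qquad f_2=0, \tag{3}$$
*has $g_1=0$ and $g_2=\sum_k[p_k,q_k]$.*

*Proof.* Put $U_i(t)=\int_0^tu_i$ and $c_{ij}=\frac1T\int_0^TU_iu_j$. Then $g_1=0$ and $g_2=\bar f_2+\sum_{i,j}c_{ij}[b_i,b_j]$. Integration by parts shows that $c$ is skew-symmetric. Its normal form is $c=\frac12\sum_{k\le m/2}(\xi_k\eta_k^{\rm T}-\eta_k\xi_k^{\rm T})$, with $\xi_k,\eta_k\in\mathbb R^m$. The required brackets are $[\sum_i\xi_{k,i}b_i,\sum_j\eta_{k,j}b_j]$. For (3), the only nonzero $c_{ij}$ are $\pm\frac12$, and they pair the cosine and sine of equal frequency. ∎

## 3 The range of nonsmooth second-order averaging

### 3.1 Characterization and an upper bound on the width

The first step removes Lipschitz coefficients by a paraproduct decomposition.

**Lemma 3.1.** *For each $j$ there is a bilinear map $T_j$ with the following property. If $a$ is a Lipschitz function vanishing outside $B$ and $u\in\mathcal S_B$, then $T_j(a,u)\in\mathcal S_B^n$,*
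$$\|T_j(a,u)\|\le C\|a\|\|u\|,\qquad \operatorname{div}T_j(a,u)=a\,\partial_ju\quad\text{a.e. in }X.$$

*Proof.* Assume $\|a\|,\|u\|\le1$. For $k\ge0$, let $a_k,u_k$ be the mollifications at scale $2^{-k}$ with a fixed compactly supported kernel. Put $d_0=a_0$ and $d_k=a_k-a_{k-1}$. Then $a=\sum_kd_k$, and
$$|d_k|+|u-u_k|\le C2^{-k},\qquad |Dd_k|+|Du_k|\le C,\qquad |D^2d_k|+|D^2u_k|\le C2^k.$$
The product rule gives
$$d_k\partial_ju=\partial_j\big(d_k(u-u_k)\big)+E_k,\qquad E_k=d_k\partial_ju_k-(u-u_k)\partial_jd_k.$$
We have $\|d_k(u-u_k)\|\le C2^{-k}$. Also $\|E_k\|_\infty\le C2^{-k}$ and $\operatorname{Lip}E_k\le C$, so $\|E_k\|_{C^{1/2}}\le C2^{-k/2}$. Thus $E=\sum_kE_k$ is bounded in $C^{1/2}$ and supported in a fixed ball.

Let $\Gamma$ be the fundamental solution of the Laplacian, and set
$$T_j(a,u)=\zeta\Big(e_j\sum_kd_k(u-u_k)+\nabla\Gamma*E\Big).$$
By [11, Chapter 4], the field $\nabla\Gamma*E$ has divergence $E$ and is bounded in $C^1(\overline B)$. After multiplication by $\zeta$, the series converges in $\mathcal S_B$ by Lemma 2.1. ∎

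Each component of $[p,q]$ is a sum of terms $a\,\partial_ju$. We therefore obtain a bounded bilinear map $\mathcal T:\mathcal S_B^n\times\mathcal S_B^n\to\mathcal S_B^{n\times n}$ such that
$$\operatorname{Div}\mathcal T(p,q)=[p,q]\quad\text{a.e. in }X. \tag{4}$$

**Theorem 3.2 (Range of second-order averaging).** *For $h\in L^\infty(X;\mathbb R^n)$, the following are equivalent, with equalities understood a.e. in $X$.*

*(a) $h=g_2$ for some system (1) of class $\mathcal S$.*

*(b) $h=\operatorname{Div}A$ for some matrix field $A$ of class $\mathcal S$.*

*(c) $h=\sum_{k=1}^{\lceil n/2\rceil}[p_k,q_k]$ for some fields $p_k,q_k$ of class $\mathcal S$.*

*Proof.* Proposition 2.4 shows that (c) implies (a).

Assume (a), and multiply $f_1,f_2$ by $\zeta$. The field $\bar f_2$ is Lipschitz, so the Newtonian potential writes it as the divergence of a $C^1$ matrix field. By (4), the remaining part of $g_2$ is the divergence of
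$$\frac1T\int_0^T\mathcal T\big(w(\cdot,t),f_1(\cdot,t)+g_1\big)\,dt.$$
The integrand is bounded in $\mathcal S_B^{n\times n}$, and the formula for $T_j$ shows that it is continuous in $(x,t)$. Lemma 2.1 gives (b).

Assume (b), with $A\in\mathcal S_B^{n\times n}$. For $R>0$ and a matrix field $Z$ with columns $z_1,\dots,z_n$, put
$$p_k=Re_{2k-1}-R^{-1}z_{2k},\qquad q_k=Re_{2k}+R^{-1}z_{2k-1},\qquad 1\le k\le\lceil n/2\rceil.$$
For odd $n$ we use the convention $e_{n+1}=z_{n+1}=0$. Expanding the brackets and applying (4) gives
$$\sum_k[p_k,q_k]=\operatorname{Div}\Big(Z+R^{-2}\sum_k\mathcal T(z_{2k-1},z_{2k})\Big).$$
For large $R$, the map $Z\mapsto A-R^{-2}\sum_k\mathcal T(z_{2k-1},z_{2k})$ is a contraction of the ball $\|Z\|\le\|A\|+1$ in $\mathcal S_B^{n\times n}$. Its fixed point gives (c). ∎

### 3.2 Hölder, piecewise smooth and continuous targets

**Corollary 3.3.**

*(i) Every Hölder continuous field is a sum of $\lceil n/2\rceil$ brackets of $C^1$ fields.*

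*(ii) Let $h=\sum_i\mathbf 1_{X_i}h_i$ be a finite sum, with semialgebraic sets $X_i$ and Lipschitz fields $h_i$. Then $h$ is a sum of $\lceil n/2\rceil$ L-Lie brackets of L-smooth fields. The equality holds at every continuity point of $h$ in $X$, for every $M$ of full row rank.*

*(iii) The second-order averages of Lipschitz systems form a meagre subset of $C(\overline X;\mathbb R^n)$.*

*Proof.* (i) The Newtonian potential gives condition (b) with $A\in C^1$.

(ii) We may assume that the $X_i$ are bounded. We use the Lipschitz cell decomposition [12, 17]. Up to a null set, a bounded semialgebraic set is a finite disjoint union of cells, each of which has the form
$$\{x:\ \alpha_j(x_1,\dots,x_{j-1})<x_j<\beta_j(x_1,\dots,x_{j-1}),\ 1\le j\le n\}$$
in suitable linear coordinates. Here $\alpha_j<\beta_j$ are semialgebraic and Lipschitz on the cell defined by the preceding inequalities. McShane's formula extends them to semialgebraic functions on $\mathbb R^{j-1}$ with a common Lipschitz constant $L$.

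The indicator of the cell equals $\prod_j(\mathbf 1_{x_j>\alpha_j}-\mathbf 1_{x_j>\beta_j})$ a.e. It is thus a signed sum of functions $\mathbf 1_{F>0}$, where $F=\min_j(x_j-\theta_j)$ and $\theta_j\in\{\alpha_j,\beta_j\}$.

Define $v\in\mathbb R^n$ by $v_j=1+L\sum_{i<j}v_i$. Then $F(x+tv)\ge F(x)+t$ for $t\ge0$. Hence the equation $F(x-s(x)v)=0$ defines a Lipschitz semialgebraic function $s$. It satisfies $s(x+tv)=s(x)+t$ and $\{s>0\}=\{F>0\}$, so
$$\mathbf 1_{F>0}=\partial_v\max(s,0)\quad\text{a.e.}$$
Every component of $h$ is therefore a finite sum of terms $a\,\partial_ju$, with $a$ Lipschitz and $u$ L-smooth. Apply Lemma 3.1, Theorem 3.2 and Lemma 2.2.

(iii) Consider the Banach space of pairs $(u,\chi)$, where $u$ is a Lipschitz field vanishing outside $B$, $\chi\in C(\overline X)$, and $\operatorname{div}u=\chi$ in $X$. Suppose that its projection to $C(\overline X)$ has nonmeagre range. The open mapping theorem then gives, for every $\chi$, a solution with $\operatorname{Lip}u\le C\|\chi\|_\infty$.

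By restriction and scaling, this holds on every ball with the same $C$. Mollification and the Arzelà–Ascoli theorem then make every function in $L^\infty(\mathbb R^n)$ the divergence of a Lipschitz field. McMullen [14] proved that this is false for $n\ge2$. So the range is meagre, and Theorem 3.2 gives the claim. ∎

## 4 One bracket above the exponent 1/2

The formula $h=[e_1,\int h\,dx_1]$ integrates $h$ along straight lines and gains no transverse regularity. We replace the lines by translates of a random $C^2$ curve.

The regularizing effect of random curves is known from the work of Davie [7] and of Catellier and Gubinelli [6]. Gerencsér [10] treats differentiable noise of Hurst index $H>1$ under the condition $\alpha>1-1/(2H)$. We need $H>2$, for which that condition requires $\alpha>3/4$. Lemma 4.1 doubles the gain $1/(2H)$ by using the fact that the velocity remains random after conditioning on the position.

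### 4.1 Averaging along a random curve

Put $d=n-1$, fix $H>2$, and let $\beta=H-\frac12$. Let $\mathsf W$ be a Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$, and set
$$\gamma(t)=\int_0^t(t-s)^\beta\,d\mathsf W_s,\qquad 0\le t\le1.$$
By the stochastic Fubini theorem, $\gamma$ is a constant multiple of the twice integrated Riemann–Liouville process of index $H-2>0$. That process is continuous, so $\gamma\in C^2$ almost surely.

**Lemma 4.1.** *Let $N\ge1$, and let $g:[0,1]\times\mathbb R^d\to\mathbb R$ be continuous with $|g|\le1$. Suppose that $g(t,\cdot)=\Delta_yG(t,\cdot)$ with $|G|\le N^{-2}$. Then, for every $y$ and every integer $k\ge1$,*
$$\mathbb P\Big(\sup_{t\le1}\Big|\int_0^tg(s,y+\gamma(s))\,ds\Big|>CkN^{-1/H}\Big)\le2^{-k},$$
*where $C$ depends only on $d$ and $H$.*

*Proof.* **Step 1: conditional variance.** Let $a,\eta>0$ and $s+a+\eta\le1$. Given $\mathcal F_s$ and $\gamma(s+a)$, the vector $\gamma(s+a+\eta)$ is Gaussian with covariance $vI$, where
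$$v=\min_{\lambda\in\mathbb R}\int_0^a\big((r+\eta)^\beta-\lambda r^\beta\big)^2dr+\frac{\eta^{2H}}{2H}.$$
We claim that
$$v\ge c\,\eta^2(a+\eta)^{2H-2}. \tag{5}$$
If $\eta\ge a$, the second term suffices. Otherwise, put $\theta=\eta/a$. The first term equals $a^{2H}\theta^2$ times the squared $L^2(0,1)$ distance from
$$k_\theta(r)=\frac{(r+\theta)^\beta-r^\beta}{\theta}$$
to the line spanned by $r^\beta$. With $k_0=\beta r^{\beta-1}$, the map $\theta\mapsto k_\theta$ is continuous from $[0,1]$ to $L^2$. No $k_\theta$ lies on that line, so the distance has a positive minimum. This proves (5).

**Step 2: second moment.** Let $\xi$ be a standard Gaussian vector. Moving the Laplacian onto the Gaussian density gives, for all $t$ and $z$,
$$|\mathbb E\,g(t,z+\sqrt v\,\xi)|\le\min\Big(1,\frac{C}{N^2v}\Big)\le\frac{C}{1+N^2v}.$$
Write $A_t=\int_0^tg(s,y+\gamma(s))\,ds$. Expand $(A_1-A_s)^2$ as an integral over ordered pairs of times, and condition on $\mathcal F_s$ and the position at the earlier time. By (5),
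$$\mathbb E\big[(A_1-A_s)^2\mid\mathcal F_s\big]\le C\int_0^\infty\!\!\int_0^\infty\frac{d\eta\,da}{1+N^2\eta^2(a+\eta)^{2H-2}}=C'N^{-2/H}.$$
The equality follows by scaling both variables by $N^{-1/H}$. To see that $C'$ is finite, take $N=1$. The inner integral is bounded for $a\le1$, and it is at most $\frac\pi2a^{1-H}$ for $a\ge1$. This is integrable because $H>2$.

**Step 3: exponential tail.** We use the John–Nirenberg stopping argument. Put $K=\sqrt{C'}N^{-1/H}$. Fix a finite grid in $[0,1]$ of mesh at most $K$ that contains both endpoints. Step 2 gives $\mathbb E[|A_1-A_\tau|\mid\mathcal F_\tau]\le K$ for every stopping time $\tau$ with values in the grid.

Let $\tau_0=0$. Let $\tau_{i+1}$ be the first grid time after $\tau_i$ at which $|A_t-A_{\tau_i}|\ge4K$, or $1$ if there is none. Let $\mathcal E_i$ be the event that there is such a time. The triangle inequality gives
$$\mathbb E\big[|A_{\tau_{i+1}}-A_{\tau_i}|\mid\mathcal F_{\tau_i}\big]\le2K.$$
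Thus $\mathbb P(\mathcal E_i\mid\mathcal F_{\tau_i})\le\frac12$, and $\mathbb P(\mathcal E_0\cap\dots\cap\mathcal E_{k-1})\le2^{-k}$.

Outside this intersection, $\tau_k=1$. Since $|g|\le1$, we always have $|A_t-A_{\tau_i}|\le5K$ on $[\tau_i,\tau_{i+1}]$. Hence $\sup_t|A_t|\le5kK$ outside the intersection. ∎

### 4.2 Construction of the bracket

**Theorem 4.2 (One bracket).** *If $h\in C^\alpha(\mathbb R^n;\mathbb R^n)$ with $\alpha>1/2$, then there are $C^1$ fields $p,q$ such that $[p,q]=h$ everywhere in $X$.*

*Proof.* We may assume that $\alpha<1$ and that $h$ has compact support. Write $x=(t,y)\in\mathbb R\times\mathbb R^d$. Affine changes of coordinates preserve brackets, so we may also assume that $\overline X\subset(0,1)\times\mathbb R^d$. Choose $H$ with
$$2<H<\frac1{1-\alpha}.$$
We first show that, almost surely, the map
$$U(t,y)=\int_0^th(s,y+\gamma(s))\,ds$$
is $C^1$. Its $t$-derivative is continuous, so it suffices to treat $D_yU$.

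Take a Littlewood–Paley decomposition $h=\sum_{j\ge0}h_j$ in the variable $y$. Each $h_j$ has bounded continuous $y$-derivatives of all orders. For $j\ge1$, its spectrum lies in $2^{j-1}\le|\xi|\le2^{j+1}$, and $\|h_j\|_\infty\le C2^{-j\alpha}$.

By Bernstein's inequalities, every entry of $D_yh_j$, divided by $C2^{j(1-\alpha)}$, satisfies the hypotheses of Lemma 4.1 with $N=2^j$. The normalized entry is also $2^j$-Lipschitz in $y$. Apply the lemma with $k=(3d+1)j$ at each point of a $4^{-j}$-net of the ball $|y|\le2^j$. The net has $\mathcal O(2^{3dj})$ points, so the total probability of failure is $\mathcal O(2^{-j})$. By the Borel–Cantelli lemma, almost surely,
$$\sup_{t\le1,\ |y|\le2^j}\Big|\int_0^tD_yh_j(s,y+\gamma(s))\,ds\Big|\le C2^{j(1-\alpha)}\big(j2^{-j/H}+2^{-j}\big)$$
for all large $j$. These bounds are summable because $1/H>1-\alpha$. Thus $U\in C^1$.

Fix a path for which $U\in C^1$ and $\gamma\in C^2$. Denote the first component of $U$ by $U_1$, and define
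$$\tilde q(t,y)=U(t,y)+\Big(0,\int_0^tU_1(s,y)\,\gamma''(s)\,ds\Big),$$
$$p(t,y)=(1,\gamma'(t)),\qquad q(t,y)=\tilde q(t,y-\gamma(t)).$$
Both $p$ and $q$ are $C^1$. The chain rule gives
$$Dq\,p=(\partial_t\tilde q)(t,y-\gamma(t))=h+(0,\gamma'')\,q_1,\qquad Dp\,q=(0,\gamma'')\,q_1.$$
Hence $[p,q]=h$. A cutoff equal to one near $\overline X$ extends both fields to $\mathbb R^n$. ∎

**Remark 4.3.** With these fields, the system $\dot x=\sqrt{2\omega}\,(p(x)\cos\omega t+q(x)\sin\omega t)$ also approximates trajectories. For a solution that stays in a compact subset of $X$, the usual integration by parts gives
$$x(t)-x(0)=\mathcal O(\omega^{-1/2})-2\int_0^t(Dp\sin\omega s-Dq\cos\omega s)(p\cos\omega s+q\sin\omega s)\,ds.$$
The coefficients are continuous and bounded. As $\omega\to\infty$, such solutions therefore have uniformly convergent subsequences on bounded time intervals, and every limit solves $\dot z=h(z)$. The same argument applies to Corollary 3.3(i). For discontinuous targets, our results identify the field $g_2$ and make no assertion about sliding trajectories.

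## 5 Targets of maximal width

Suppose that $h$ is a Lipschitz field plus $\ell$ brackets of Lipschitz fields. Its first component $\chi$ then has a representation
$$\chi=a+\sum_{j=1}^mb_j\cdot\nabla u_j\quad\text{a.e. in }X, \tag{6}$$
with $m=2\ell$ and with bounded Lipschitz $a,b_j,u_j$. We give two functions for which (6) forces $m\ge n$. Both proofs use the following inequality.

**Lemma 5.1.** *Assume (6). For $e\in\mathbb R^n$, $\kappa\in\mathbb R^m$ and Lipschitz $\psi$ with compact support in $X$,*
$$\Big|\int\chi\,\partial_e\psi\Big|\le\sum_j\int|\partial_eu_j-\kappa_j|\,|b_j\cdot\nabla\psi|+C(|e|+|\kappa|)\|\psi\|_{L^1}, \tag{7}$$
*where $C$ depends only on the data in (6).*

*Proof.* For smooth $u_j$, two integrations by parts give
$$\int(b_j\cdot\nabla u_j)\,\partial_e\psi=\int(\partial_eu_j-\kappa_j)\,b_j\cdot\nabla\psi+\int\psi\big((\partial_eu_j-\kappa_j)\operatorname{div}b_j-\partial_eb_j\cdot\nabla u_j\big).$$
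Only first derivatives occur, so the identity extends to Lipschitz $u_j$ by mollification. Sum over $j$ and use $\int a\,\partial_e\psi=-\int\psi\,\partial_ea$. ∎

### 5.1 The critical Hölder exponent

Let $(z_k)$ list every point of $\mathbb Q^n$ infinitely often, put $N_k=4^{k^2}$, and define
$$\chi_*(x)=\sum_{k\ge1}N_k^{-1/2}\cos\big(N_k|x-z_k|\big).$$
This function is bounded and belongs to $C^{1/2}$, since
$$|\chi_*(x)-\chi_*(x')|\le\sum_k\min\big(2N_k^{-1/2},N_k^{1/2}|x-x'|\big)\le C|x-x'|^{1/2}.$$

**Theorem 5.2.** *On no nonempty open set does $\chi_*$ have a representation (6) with $m<n$.*

We will test (7) where a spherical wave of $\chi_*$ is tangent to all the $b_j$. At the exponent $1/2$, the two sides then have the same order. To obtain a contradiction, we find tangency points near which a transverse derivative of $u=(u_1,\dots,u_m)$ is almost constant. This uses the method of almost maximal directional derivatives, as in [5, 19].

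*Proof.* Suppose that (6) holds with $m<n$.

**Step 1: curves of tangency.** Choose $x_0\in X$ at which the rank of $b_1,\dots,b_m$ is maximal. Near $x_0$, a fixed subfamily is a basis of their span. Gram–Schmidt orthogonalization gives a Lipschitz unit field $\nu$, orthogonal to every $b_j$, on a closed ball in $X$ centered at $x_0$. Extend $\nu$ to $\mathbb R^n$ by the nearest-point projection onto this ball.

Choose $\rho_0>0$ so that the ball contains $B(x_0,4\rho_0)$ and $8\rho_0\operatorname{Lip}\nu\le1$. For $\rho\in J=(\rho_0,2\rho_0)$, the map $x\mapsto x-\rho\nu(x)$ differs from the identity by a $\frac14$-Lipschitz map. It has a bi-Lipschitz inverse $x(\cdot,\rho)$, which satisfies
$$x(z,\rho)=z+\rho\,\nu(x(z,\rho)). \tag{8}$$
The map $x(z,\rho)$ is jointly Lipschitz. For $z\in Z=B(x_0,\rho_0)$, it takes values in $B(x_0,3\rho_0)$. By (8), the gradient of $|\cdot-z|$ at $x(z,\rho)$ equals $\nu(x(z,\rho))$, and so is orthogonal to all the $b_j$ there.

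**Step 2: an almost constant derivative.** Define
$$F(z,\rho)=\big(x(z,\rho),u(x(z,\rho))\big),\qquad S=\sup_{z\in Z}\operatorname{Lip}\big(F(z,\cdot)|_J\big).$$
Fix $\delta\in(0,1)$. All constants $C$ below are independent of $\delta$. Since $F$ is continuous, the supremum is unchanged if it is restricted to rational $z$. We can therefore choose $z\in Z\cap\mathbb Q^n$ and $\rho_*\in J$ such that
$$V=(e,\kappa)=\partial_\rho F(z,\rho_*)$$
exists and $S^2-\delta^2\le|V|^2\le S^2$. Put $x_*=x(z,\rho_*)$. Difference quotients in (8) give $|e-\nu(x_*)|\le|e|/4$. Hence $|e|\le4/3$ and
$$e\cdot\nu(x_*)\ge\tfrac23. \tag{9}$$

For small $r>0$, let $I_r=[\rho_*-r\delta^{-2},\rho_*+r\delta^{-2}]$. If $|z'-z|\le2r$, the values of $F(z',\cdot)$ and $F(z,\cdot)$ differ by at most $Cr$. Thus, for all sufficiently small $r$, the mean of $\partial_\rho F(z',\cdot)$ over $I_r$ is within $C\delta^2$ of $V$. Since $|\partial_\rho F|\le S$, expanding the square gives
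$$\frac1{|I_r|}\int_{I_r}|\partial_\rho F(z',\rho)-V|^2d\rho\le S^2-|V|^2+C\delta^2\le C\delta^2.$$
By Fubini's theorem, there is $\rho_r\in I_r$ such that $\partial_\rho F(z',\rho_r)$ exists for a.e. $z'$ and
$$\int_{B(z,2r)}|\partial_\rho F(z',\rho_r)-V|^2dz'\le C\delta^2r^n.$$

For a.e. $z'$, the map $u$ is differentiable at $x(z',\rho_r)$. At these points $\partial_\rho F=(\partial_\rho x,Du\,\partial_\rho x)$, so $|Du\,e-\kappa|\le C|\partial_\rho F-V|$. Put $x_r=x(z,\rho_r)$. The image of $B(z,2r)$ under $x(\cdot,\rho_r)$ contains $B(x_r,r)$. A bi-Lipschitz change of variables and the Cauchy–Schwarz inequality give
$$\int_{B(x_r,r)}|\partial_eu-\kappa|\le C\delta r^n. \tag{10}$$
Also, $x_r\to x_*$ as $r\to0$.

**Step 3: the test function.** Let $k\to\infty$ through the indices with $z_k=z$. Put $N=N_k$, $r=N^{-1/2}$ and $\Phi(x)=|x-z|$. Choose a smooth $\varphi\ge0$ supported in $B(x_r,r)$, with $\int\varphi=1$ and $\varphi+r|\nabla\varphi|\le Cr^{-n}$. Set
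$$\psi=N^{-1}\varphi\sin(N\Phi).$$
The function $b_j\cdot\nabla\Phi$ vanishes at $x_r$. It is $C$-Lipschitz on $B(x_r,r)$, because $|x_r-z|>\rho_0$. Hence $|b_j\cdot\nabla\psi|\le Cr^{1-n}$. Moreover, $\|\psi\|_{L^1}\le r^2$ and $\|\nabla\psi\|_{L^1}\le C$. By (7) and (10),
$$\Big|\int\chi_*\,\partial_e\psi\Big|\le C\delta r+Cr^2. \tag{11}$$

We now evaluate this integral from the series. The sum of the terms with index below $k$ has Lipschitz constant $o(1/r)$, so it contributes $o(r)$ after an integration by parts. The sum of the terms with index above $k$ is uniformly $o(r)$, so it also contributes $o(r)$. The $k$th term contributes
$$r\int\varphi\sin^2(N\Phi)\,\partial_e\Phi=\frac r2\int\varphi\,\partial_e\Phi+\frac r{4N}\int\sin(2N\Phi)\,\partial_e\varphi.$$
By (9), this is at least $r/3-o(r)$. Comparison with (11) yields $1/3\le C\delta$, which is false for small $\delta$. ∎

### 5.2 A relay example

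For a piecewise constant target the obstruction is topological. Let
$$Q(x)=|x|^4+(18+24x_1)|x|^2-32x_1^3-27.$$
In the plane, $Q=0$ is the deltoid. In higher dimensions, it is the deltoid rotated about an axis of symmetry. This surface is a projective hedgehog [13]: it can be parametrized continuously by its unoriented normal direction.

**Lemma 5.3.** *For $\nu\in\mathbb S^{n-1}$, put $\sigma(\nu)=(3-12\nu_1^2)e_1+8\nu_1^3\nu$. Then $\sigma(-\nu)=\sigma(\nu)$, $|\sigma(\nu)|\le3$, and*
$$Q(\sigma(\nu))=0,\qquad \nabla Q(\sigma(\nu))=64\,\nu_1^3(3-4\nu_1^2)^3\,\nu.$$

*Proof.* See Appendix A. ∎

**Theorem 5.4.** *If $X$ contains the closed ball $|x|\le3$, then $\operatorname{sign}Q$ has no representation (6) with $m<n$.*

*Proof.* Assume (6), and let $L>0$ bound the Lipschitz constants of the $u_j$. Let $x_*\in X$ be a point of $\Sigma=\{Q=0\}$ with $\nabla Q(x_*)\ne0$. Near $x_*$, write $\mathbf n=\nabla Q/|\nabla Q|$. Apply (7) with
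$$e=\mathbf n(x_*),\qquad\kappa=0,\qquad\psi=\varphi\max(1-|Q|/\delta,0),$$
where $\varphi\ge0$ is smooth and supported near $x_*$.

The divergence theorem gives $\int\operatorname{sign}Q\;\partial_e\psi=-2\int_\Sigma\varphi\,e\cdot\mathbf n$. As $\delta\downarrow0$, we have $\|\psi\|_{L^1}\to0$, and the coarea formula gives $\int|b_j\cdot\nabla\psi|\to2\int_\Sigma\varphi\,|b_j\cdot\mathbf n|$. Letting the support of $\varphi$ shrink to $x_*$, we obtain
$$1\le L\sum_j|b_j(x_*)\cdot\mathbf n(x_*)|.$$

By Lemma 5.3, it follows that $\sum_j|b_j(\sigma(\nu))\cdot\nu|\ge1/L$ whenever $\nu_1(3-4\nu_1^2)\ne0$. These $\nu$ are dense, so the inequality holds on all of $\mathbb S^{n-1}$. Therefore
$$\nu\longmapsto\big(b_j(\sigma(\nu))\cdot\nu\big)_{j=1}^m$$
is a continuous odd map from $\mathbb S^{n-1}$ to $\mathbb R^m$ without zeros. The Borsuk–Ulam theorem gives $m\ge n$. ∎

### 5.3 Summary of bracket widths

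**Theorem 5.5.** *For every $n\ge2$ and every nonempty bounded open $X\subset\mathbb R^n$, the largest width in each class of targets is given by the following table. The last column is the least number of inputs that suffices to realize every member of the class as $g_2$. It is the same whether or not a Lipschitz term $f_2$ is allowed.*

| Targets | Largest width | Realizing fields | Inputs |
|---|---|---|---|
| $C^\alpha$, $\frac12<\alpha\le1$ | $1$ | $C^1$ | $2$ |
| $C^\alpha$, $0<\alpha\le\frac12$ | $\lceil n/2\rceil$ | $C^1$ | $2\lceil n/2\rceil$ |
| Piecewise fields as in Corollary 3.3(ii) | $\lceil n/2\rceil$ | L-smooth | $2\lceil n/2\rceil$ |
| All second-order averages | $\lceil n/2\rceil$ | Lipschitz | $2\lceil n/2\rceil$ |
| All continuous fields | $\infty$ | none in general | no number suffices |

*Proof.* The upper bounds are Theorems 3.2 and 4.2 and Corollary 3.3(i)–(ii), with the inputs (3). The lower bound in the first row is immediate for the width. For the inputs, it holds with $f_2=0$ for any nonzero target. With $f_2$ allowed, it holds for any non-Lipschitz target. The one exception to the last sentence of the statement is thus $\alpha=1$, where $f_2=h$ needs no inputs.

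For the next three rows, use the fields $\chi_*e_1$ and $(\operatorname{sign}Q)e_1$, with the latter translated and rescaled to fit $X$. By Theorems 5.2 and 5.4, neither is a Lipschitz field plus fewer than $n/2$ brackets. Proposition 2.4 then gives $\lfloor m/2\rfloor\ge\lceil n/2\rceil$ for every realization with $m$ inputs. The last row is Corollary 3.3(iii). ∎

## 6 Conclusion

The nonsmooth second-order averaging formula produces exactly the divergences of matrix fields that have the regularity of the periodic system. In particular, L-Lie brackets produce all piecewise Lipschitz fields with semialgebraic pieces. Two inputs suffice above the Hölder exponent $1/2$. At and below this exponent, and for relay targets, the sharp worst-case number is $2\lceil n/2\rceil$.

The fields in Corollary 3.3(ii) are L-smooth. We have not determined whether, for piecewise smooth targets, they can also be chosen piecewise $C^\infty$ with the same number of brackets.

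## Appendix A. Proof of Lemma 5.3

Evenness is immediate. With $s=\nu_1^2$, direct expansion gives
$$\sigma_1=3-12s+8s^2,\qquad |\sigma|^2=9-8s(3-4s)^2\le9.$$
Consequently,
$$4|\sigma|^2+36+48\sigma_1=8(3-4s)^3,\qquad 24|\sigma|^2-96\sigma_1^2=-8(3-4s)^3(3-12s).$$
Substituting these into
$$\nabla Q(x)=(4|x|^2+36+48x_1)\,x+(24|x|^2-96x_1^2)\,e_1$$
gives the stated gradient.

The map $\sigma$ is the restriction to the sphere of the gradient of $3\nu_1-4\nu_1^3/|\nu|^2$. This function is homogeneous of degree one, so its symmetric Hessian annihilates $\nu$. Hence $\nu^{\rm T}D\sigma=0$, and $Q\circ\sigma$ is constant on the connected sphere. Its value at $\nu=e_2$ is $Q(3e_1)=81+810-864-27=0$. ∎

## References

[1] H. Abdelfattah, S. A. Eisa, and P. Stechlinski, *Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control*, arXiv:2606.00969, 2026.

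[2] R. B. Andrist and A. Regeta, *The bracket width for Lie algebras of vector fields is finite*, arXiv:2608.24849, 2026.

[3] L. C. Berselli and P. Longo, *Classical solutions of the divergence equation with Dini-continuous datum*, arXiv:1712.07917, 2017.

[4] J. Bourgain and H. Brezis, *On the equation div Y = f and application to control of phases*, J. Amer. Math. Soc., 16 (2003).

[5] D. Burago and B. Kleiner, *Separated nets in Euclidean space and Jacobians of biLipschitz maps*, Geom. Funct. Anal., 8 (1998).

[6] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016).

[7] A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not., 2007.

[8] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, *Lie bracket approximation of extremum seeking systems*, Automatica, 49 (2013).

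[9] E. Feleqi, R. Gupta, and F. Rampazzo, *An $L^\infty$ Rashevskii–Chow theorem*, arXiv:2509.07572, 2025.

[10] M. Gerencsér, *Regularisation by regular noise*, Stoch. Partial Differ. Equ. Anal. Comput., 11 (2023).

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[12] K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, in Real Algebraic Geometry, Lecture Notes in Math. 1524, Springer, 1992.

[13] R. Langevin, G. Levitt, and H. Rosenberg, *Hérissons et multihérissons*, in Singularities, Banach Center Publ. 20, 1988.

[14] C. T. McMullen, *Lipschitz maps and nets in Euclidean space*, Geom. Funct. Anal., 8 (1998).

[15] S. Michalowsky, B. Gharesifard, and C. Ebenbauer, *On the Lie bracket approximation approach to distributed optimization: Extensions and limitations*, arXiv:1802.10519, 2018.

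[16] Y. Nesterov, *Lexicographic differentiation of nonsmooth functions*, Math. Program., 104 (2005).

[17] W. Pawłucki, *Lipschitz cell decomposition in o-minimal structures I*, Illinois J. Math., 52 (2008).

[18] S. Pokhrel and S. A. Eisa, *Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking*, arXiv:2310.07092, 2023.

[19] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal., 91 (1990).

[20] D. Preiss, *Additional regularity for Lipschitz solutions of PDE*, J. Reine Angew. Math., 485 (1997).

[21] F. Rampazzo and H. J. Sussmann, *Commutators of flow maps of nonsmooth vector fields*, J. Differential Equations, 232 (2007).

[22] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[23] J. Takáč, *Failure of the flat chain conjecture and non-regularity of the prescribed Jacobian equation*, arXiv:2506.13718, 2025.

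[24] Z. Zeng, *Single Lie brackets on closed manifolds*, arXiv:2609.05958, 2026.
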